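# Kleinberg's consistency on the sample space. Extension for two clusters and rigidity for three

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-means algorithm partitions the whole sample space, whereas Kleinberg's consistency transformations act only on the data. We ask whether such a transformation can be extended to the points not yet observed. For two clusters it always can, without extra dimensions or distortion. This generalizes Kirszbraun's extension theorem to maps that must shrink some distances and stretch others. For three or more non-collinear centers, every cell whose center is a vertex of the convex hull of the centers must move rigidly, and we determine exactly how the other cells can be deformed. We deduce that $k$-means is consistent on the sample space precisely when $k\ge3$ and the centers are in convex position. We also show that, in dimension two or more, ordinary consistency fails on large samples from every finite-variance density supported on a connected region.

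**Keywords** Cluster analysis · Consistency property · Kirszbraun theorem · Voronoi partition · $k$-Means algorithm

## 1 Introduction

The consistency axiom of Kleinberg (2002) requires a clustering to survive any change that shrinks distances within clusters and stretches distances between them. We need such changes in Euclidean space, for sets that may be infinite.

**Definition 1** Let $A_1,\dots,A_k$ be non-empty subsets of $\mathbb R^p$. A *consistency transformation* of $(A_1,\dots,A_k)$ into $\mathbb R^q$, $q\ge1$, is a tuple $F$ of maps $F_i:A_i\to\mathbb R^q$ such that

$$\|F_i(x)-F_i(y)\|\le\|x-y\|\qquad(x,y\in A_i),\tag{1}$$

$$\|F_i(x)-F_j(y)\|\ge\|x-y\|\qquad(x\in A_i,\ y\in A_j,\ i\ne j).\tag{2}$$

If the $A_i$ are the clusters of a partition $\Gamma$ of a data set, we call $F$ a *$\Gamma$-transformation*.

We allow points of one cluster to coincide. Kleinberg does not, and we indicate how our counterexamples to consistency can avoid it.

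Kłopotek and Kłopotek (2021) studied the axiom in fixed dimension. They gave two-cluster data sets in $\mathbb R^2$ and $\mathbb R^3$ on which $k$-means violates it. As remedies they proposed to shrink each cluster linearly (gravitational consistency) or to assume wide gaps between clusters (dataset consistency). Their paper closes with the remark that the setting proper to $k$-means includes a partition of the sample space as well as of the sample.

This remark suggests a question. A new observation is assigned to its nearest center. Once the data have been transformed, *is there anywhere to put the new observation so that (1) and (2) still hold?* Can this be done for all points of the space at once? For a single cluster the answer is classical.

**Theorem 1** (Kirszbraun, 1934) *Every 1-Lipschitz map from a subset of $\mathbb R^p$ to $\mathbb R^q$ has a 1-Lipschitz extension to $\mathbb R^p$.*

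With several clusters, condition (2) makes the problem non-convex, and to our knowledge it has not been considered. We find that:

- For $k=2$, every $\Gamma$-transformation extends to the sample space.
- For $k\ge3$ non-collinear centers, no $\Gamma$-transformation extends if it shortens even one distance in a cluster whose center is a vertex of the convex hull of the centers.
- $k$-means is consistent under the extendable transformations exactly when $k\ge3$ and the centers are in convex position.
- The difference between two and three clusters is also visible on finite random samples.

Section 2 fixes the notation. Sections 3 and 4 treat extension and rigidity. Section 5 settles consistency on the sample space, and Section 6 returns to finite data. Section 7 gives examples, and Section 8 concludes and discusses related work.

## 2 *k*-Means algorithm and its partition of the sample space

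A data set is a finite multiset in $\mathbb R^p$ with at least $k$ distinct points. A cluster $C$ with gravity center $\mu(C)$ has the cost

$$Q(C)=\sum_{x\in C}\|x-\mu(C)\|^2=\min_c\sum_{x\in C}\|x-c\|^2=\frac1{2|C|}\sum_{x,y\in C}\|x-y\|^2.\tag{3}$$

A partition $\Gamma$ into $k$ clusters is *optimal* if it minimizes $Q(\Gamma)=\sum_{C\in\Gamma}Q(C)$. By $k$-means we mean this exact minimization. We write $Q_F$ for the cost after a transformation $F$.

A set $M=\{\mu_1,\dots,\mu_k\}$ of distinct centers defines the Voronoi cells

$$V_i=\{x:\ \langle x,\mu_l-\mu_i\rangle\le\tfrac12(\|\mu_l\|^2-\|\mu_i\|^2)\text{ for all }l\}.\tag{4}$$

The centers of an optimal partition are distinct, and each cluster lies in the interior of its cell (Graf & Luschgy, 2000, Section 4). In particular, copies of one point are never separated.

**Definition 2** A *space transformation* is a consistency transformation of $(V_1,\dots,V_k)$.

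A boundary point receives one image for each of its cells. This is only a convenience, since a consistency transformation of the open cells extends uniquely to the closed ones by continuity.

**Property 1** *$k$-means is* sample space consistent *at $M$ if every optimal partition with centers $M$, of any data set, remains optimal after every space transformation into $\mathbb R^p$.*

## 3 Two clusters: every transformation extends

**Theorem 2** *Let $A_1\subseteq B_1$ and $A_2\subseteq B_2$ be non-empty subsets of $\mathbb R^p$. Assume that $q\ge p$, or that $B_1$ and $B_2$ have disjoint convex hulls. Then every consistency transformation of $(A_1,A_2)$ into $\mathbb R^q$ extends to a consistency transformation of $(B_1,B_2)$ into $\mathbb R^q$.*

The proof is given in Appendix A.1.

Taking the two open Voronoi half-spaces for $B_1,B_2$, we see that *every $\Gamma$-transformation of an optimal 2-means partition is the restriction of a space transformation*, whatever $q$ is. In particular, the counterexamples of Kłopotek and Kłopotek (2021), built from segments and arcs, extend to the entire space.

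For $q=p$ the sets are arbitrary, so the theorem applies to any method that returns two clusters. It also gives a complete generator of transformed test data in fixed dimension. One starts with a point from each cluster and chooses admissible images one point at a time. No choice leads to a dead end, and every $\Gamma$-transformation can be reached.

## 4 Three or more clusters: rigidity

Let $\Pi$ be the convex hull of $M$. Let $E_i$ be the linear subspace parallel to the smallest face of $\Pi$ containing $\mu_i$, where $\Pi$ itself counts as a face. Let $\pi_i$ be the orthogonal projection onto $E_i$. Thus $E_i=\{0\}$ if $\mu_i$ is a vertex, and $E_i=\mathbb R^p$ if $\mu_i$ is an interior point.

**Theorem 3** *Let the centers be non-collinear, and let $F$ be a space transformation into $\mathbb R^q$.*

*(a) We have $q\ge p$, and $F_i$ preserves all distances whenever $\mu_i$ is a vertex of $\Pi$.*

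*(b) If $q=p$, then, up to an isometry common to all cells,*

$$F_i(x)=x-\pi_ix+g_i(\pi_ix)+b_i\tag{5}$$

*for some vectors $b_i$ and 1-Lipschitz maps $g_i:\pi_i(V_i)\to E_i$.*

*(c) If $q=p$ and the centers are affinely independent, then, up to a common isometry, $F_i(x)=x+\lambda\mu_i$ for a single number $\lambda\ge0$.*

The proof is given in Appendix A.2.

Thus, for centers in general position and $3\le k\le p+1$, only one parameter remains of all the freedom in Kleinberg's axiom. The remaining motion is the one described by Kłopotek and Kłopotek (2022, Theorem 21). By (a), a gravitational transformation that actually shrinks a vertex cluster never extends, even with extra dimensions.

The next result shows that (b) captures every restriction on the shapes of the cells.

**Theorem 4** *For any set $M$ of $k\ge2$ centers, the sets $\pi_i(V_i)$ are bounded, and there is a constant $c_M$ with the following property. Let $\psi_i:V_i\to E_i$ satisfy $\|\psi_i\|\le H$, and let each map $x\mapsto x+\psi_i(x)$ be 1-Lipschitz. Then*

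$$F_i(x)=x+\psi_i(x)+\lambda\mu_i$$

*is a space transformation for every $\lambda\ge c_M(H+\sqrt H)$.*

The proof is given in Appendix A.3. With $\psi_i(x)=g_i(\pi_ix)-\pi_ix$, we see that every choice of the maps $g_i$ in (5) occurs.

## 5 Sample space consistency

The centers are in *convex position* if all of them are vertices of $\Pi$.

**Theorem 5** *Let $p\ge1$ and $k\ge2$. Then $k$-means is sample space consistent at $M$ if and only if $k\ge3$ and $M$ is in convex position.*

*Proof* Three or more points in convex position are not collinear. By Theorem 3(a), distances within clusters are then preserved, and the other distances do not decrease. By (3), $Q_F(\Gamma)=Q(\Gamma)\le Q(\Delta)\le Q_F(\Delta)$ for every competing partition $\Delta$.

For the converse we first choose a unit vector $e$. If some center, say $\mu_1$, is not a vertex, take $e\in E_1$. If $k=2$, take the direction of $\mu_1-\mu_2$. Let $\kappa$ be the least of the numbers

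$$\|\mu_j-\mu_1\|^2\quad(j\ge2),\qquad\tfrac12\|\mu_i-\mu_j\|^2\quad(2\le i<j).$$

For a large integer $m$, define $\delta>0$ by $m\delta^2=3\kappa/4$. Let $C_1$ consist of three *piles*: $m^2$ copies of $\mu_1$ and $m$ copies of each of $\mu_1\pm\delta e$. For $j\ge2$ let $C_j$ be the *single point* $\mu_j$. This partition $\Gamma$ has centers $M$ and cost $3\kappa/2$.

To see that $\Gamma$ is the unique optimum for large $m$, it suffices to consider partitions $\Delta\ne\Gamma$ that break no pile. Let $t$ clusters of $\Delta$ contain piles. If $t=1$ then $\Delta=\Gamma$, so $t\in\{2,3\}$.

A cluster with $r$ single points and no pile costs at least $(r-1)\kappa$, by (3). A cluster with $r$ single points and some piles has its center at $\mu_1+o(1)$. It therefore costs at least $r\kappa-o(1)$ more than the union of its piles. There are $k-t$ clusters without piles, so the single points contribute at least $(t-1)\kappa-o(1)$ in total. If $t=2$, two piles share a cluster, which adds at least $3\kappa/4-o(1)$. In both cases $Q(\Delta)\ge7\kappa/4-o(1)>Q(\Gamma)$.

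Now put $\chi(s)=2\min(\max(-s,0),\delta)$ and

$$\psi_1(x)=\chi(\langle x-\mu_1,e\rangle)\,e,\qquad\psi_j=0\quad(j\ge2).$$

The function $s+\chi(s)$ has slopes $\pm1$, so $x\mapsto x+\psi_1(x)$ is 1-Lipschitz. If $\mu_1$ is not a vertex, Theorem 4 gives a space transformation $F$ with $\lambda=o(1)$. If $k=2$, the same formula works with $\lambda=0$, because $\chi\ge0$ and $\langle x-y,e\rangle\ge0$ for $x\in V_1$, $y\in V_2$.

The transformation moves every data point by $o(1)$. It places both side piles at one point, at distance $\delta$ from the middle pile. Hence

$$Q_F(\Gamma)=\frac{2m\cdot m^2}{2m+m^2}\,\delta^2\longrightarrow\frac{3\kappa}2 .$$

Giving the side piles a cluster of their own, and merging the two groups that define $\kappa$, costs only $\kappa+o(1)$. So $\Gamma$ is no longer optimal. □

The cost comparisons are strict, and each $F_i$ is continuous and finite-to-one. A small perturbation of the data that keeps the centers therefore removes all coincident points and images.

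The construction includes $p=1$. Consequently, the one-dimensional consistency theorem of Kłopotek and Kłopotek (2021, Theorem 4) must be read for transformations that keep the order of the points, an assumption used implicitly in its proof. We do not rely on that theorem.

## 6 Dataset consistency of large samples

We return to ordinary $\Gamma$-transformations, with no requirement that they extend. Let $P$ be a distribution on $\mathbb R^p$ with a density and a finite second moment. Let $X_n$ consist of the first $n$ points of an independent sequence drawn from $P$. A $k$-point set $M$ is *optimal for $P$* if it minimizes $J(M)=\int\operatorname{dist}(x,M)^2\,dP(x)$. Differences between partitions are counted under the best matching of their clusters.

**Theorem 6** *Let $p\ge2$ and $k\ge2$, and let the support of $P$ be the closure of a connected open set. Almost surely there is $\eta>0$ such that the following holds for all large $n$. Every optimal partition $\Gamma_n$ of $X_n$ has an injective $\Gamma_n$-transformation into $\mathbb R^p$ after which every optimal partition differs from $\Gamma_n$ in at least $\eta n$ points. For $k=2$, the centers of the two transformed clusters can be kept within distance $1/\eta$.*

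The proof is given in Appendix A.5.

The theorem covers all finite mixtures of non-degenerate Gaussians, however well separated, and the uniform distributions on convex bodies. So inconsistency needs no specially constructed data, and any sufficient condition for dataset consistency must exclude large samples from all these distributions.

For $k\ge3$ the proof sends all but two clusters far away. Rigidity shows that unbounded separation can be unavoidable.

**Theorem 7** *Let $P$ have support $\mathbb R^p$ and a unique optimal set $M$, consisting of $k\ge3$ points in convex position. Almost surely the following holds for all fixed $q$ and $B$. Let $\Gamma_n$ be optimal for $X_n$, and apply any $\Gamma_n$-transformation into $\mathbb R^q$ that leaves the centers of its clusters within distance $B$ of each other. Then every optimal partition of the transformed data differs from $\Gamma_n$ in $o(n)$ points, uniformly over these choices.*

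The proof is given in Appendix A.6. By the last sentence of Theorem 6, the corresponding statement for $k=2$ and $p\ge2$ fails for every such $P$ once $B$ is large enough.

## 7 Examples

### 7.1 Examples related to Theorem 2

Let $\Phi:\mathbb R^p\to\mathbb R^q$ be 1-Lipschitz with $\|\Phi(x)\|=\|x\|$, so that $\langle\Phi(x),\Phi(y)\rangle\ge\langle x,y\rangle$. For a point $z$ put

$$F_1(x)=\Phi(x-z),\qquad F_2(y)=-\Phi(z-y).\tag{6}$$

This is a consistency transformation of any two sets, because

$$\|\Phi(x-z)+\Phi(z-y)\|^2\ge\|(x-z)+(z-y)\|^2 .$$

With $\Phi(x)=\|x\|$, it maps two half-spaces into a line.

The hypothesis of Theorem 2 cannot simply be dropped. Map $A_1=\{(\pm1,0)\}$ and $A_2=\{(0,0)\}$ to $\mathbb R$ by the first coordinate. If $(0,1)$ joins $A_1$, its image $y$ must satisfy $|y\pm1|\le\sqrt2$ and $|y|\ge1$, which is impossible.

### 7.2 An example related to Theorem 3

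With three clusters, even a single new point may have no image. Take the one-point clusters $(0,0)$, $(1,1)$, $(1,-1)$ and map them to $0$, $v$, $-v$, where $v\in\mathbb R^q$ and $\|v\|^2=2$. This is a $\Gamma$-transformation. The point $(-1,0)$ lies in the first cell, so its image must satisfy $\|y\|\le1$ and $\|y\pm v\|^2\ge5$. But then $\|y+v\|^2+\|y-v\|^2=2\|y\|^2+4\le6$, a contradiction.

## 8 Conclusions

For two clusters, Kleinberg's transformations of the sample are exactly the restrictions of transformations of the sample space. For three or more centers in convex position, the latter are rigid on each cell, and $k$-means is consistent under them. The rigidity argument needs an unbounded sample space. We have not described the transformations of a bounded region for $k\ge3$, and Theorem 7 gives no rate.

The closest work on clustering is that of Kłopotek and Kłopotek (2022). Their Theorems 16 and 17 concern the rigidity of finite data when all distances between clusters are held fixed and there are at least $p+1$ clusters. Theorem 3 concerns whole cells, lets those distances grow freely, and needs only three clusters in any dimension. Other work restores consistency by modifying the axiom (Cohen-Addad et al., 2018; Kłopotek & Kłopotek, 2023) or by assuming gaps (Kłopotek, 2024). The first paragraph of the proof of Theorem 5 uses the known outer consistency of $k$-means (Ackerman et al., 2010).

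Our proof of Theorem 2 starts from the quadratic identity and minimax argument familiar from proofs of Kirszbraun's theorem; see Minty (1970). We add weights of both signs and a step that returns from a convex relaxation to the given dimension.

Mixed patterns of shrinking and stretching also occur in volume inequalities for combinations of balls (Csikós, 2001), and inequalities of this type yield Kirszbraun's theorem (Bezdek & Connelly, 2002). That method uses continuous motions, which in general need extra dimensions, and projecting back does not preserve (2). Known extensions of bi-Lipschitz maps also add dimensions, and they lose a constant factor (Makarychev & Makarychev, 2016). The second step of our rigidity proof is the standard Busemann function argument.

## Appendix A: Proofs of selected theorems

### A.1 Proof of Theorem 2

We first add one point.

**Lemma 1** *Let $x_1,\dots,x_n\in\mathbb R^p$, $y_1,\dots,y_n\in\mathbb R^q$ and signs $\varepsilon_i=\pm1$, with $\varepsilon_1=1$, satisfy*

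$$\varepsilon_i\varepsilon_j\,e_{ij}\le0,\qquad\text{where }e_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2 .$$

*Assume that $q\ge p$, or that the $x_i$ of the two signs have disjoint convex hulls. Then for every $z\in\mathbb R^p$ there is $y\in\mathbb R^q$ with $\varepsilon_i(\|y-y_i\|^2-\|z-x_i\|^2)\le0$ for all $i$.*

*Proof* Translate so that $z=0$, and put $r_i=\|y_i\|^2-\|x_i\|^2$. Call $\omega\in\mathbb R^n$ *admissible* if $\varepsilon_i\omega_i\ge0$ for all $i$. Write $w=\sum\omega_i$, $a=\sum\omega_ix_i$ and $b=\sum\omega_iy_i$. For admissible $\omega$, each product $\omega_i\omega_je_{ij}$ is non-positive, and expansion gives

$$0\ge\frac12\sum_{i,j}\omega_i\omega_je_{ij}=w\sum_i\omega_ir_i-\|b\|^2+\|a\|^2.\tag{7}$$

In particular,

$$w=0,\ b=0\quad\Longrightarrow\quad a=0,\ \text{ and }e_{ij}=0\text{ whenever }\omega_i\omega_j\ne0.\tag{8}$$

We distinguish two cases, according to whether there are $v\ne0$ and $s\in\mathbb R$ with

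$$\varepsilon_i(s-2\langle v,y_i\rangle)\le0\quad\text{for all }i.\tag{9}$$

*Case 1: there is no such pair.* Then both signs occur, so the only solution of (9) is $v=0$, $s=0$. Stiemke's lemma says that either finitely many linear forms can be made simultaneously non-positive and not all zero, or some strictly positive combination of them vanishes. Hence there is an admissible $\omega$ with all $\omega_i\ne0$, $w=0$ and $b=0$.

By (8), $a=0$. The two convex hulls therefore meet, so $q\ge p$. Also by (8), the map $x_i\mapsto y_i$ preserves all distances. It extends to an isometric embedding of $\mathbb R^p$ in $\mathbb R^q$, and we take for $y$ the image of $z$.

*Case 2: there is such a pair.* Put

$$\ell_i(y,c)=c-2\langle y,y_i\rangle+r_i,\qquad D=\{(y,c):c\ge\|y\|^2\}.$$

We need a point with $c=\|y\|^2$ at which all $\varepsilon_i\ell_i\le0$. We first find such a point in the convex set $D$. For admissible $\omega$, the function

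$$\sum_i\omega_i\ell_i(y,c)=wc-2\langle y,b\rangle+\sum_i\omega_ir_i$$

has a non-positive infimum over $D$:

- If $w<0$, or if $w=0$ and $b\ne0$, the infimum is $-\infty$.
- If $w>0$, the value at $y=b/w$, $c=\|y\|^2$ is $\sum\omega_ir_i-\|b\|^2/w$, which is non-positive by (7).
- If $w=0$, $b=0$ and some $\omega_j\ne0$, then (8) gives $0=\sum_i\omega_ie_{ij}=\sum_i\omega_ir_i$. The function is then identically zero.

The admissible $\omega$ with $\sum|\omega_i|=1$ form a simplex. For a bi-affine function on a product of two convex sets, one of them compact, infimum and supremum can be exchanged (Sion, 1958). Hence $\inf_D\max_i\varepsilon_i\ell_i\le0$. The infimum is attained, since

$$\ell_1(y,c)=(c-\|y\|^2)+\|y-y_1\|^2-\|x_1\|^2$$

has compact sublevel sets in $D$. Let $(y,c)$ attain it.

By (9), all the inequalities $\varepsilon_i\ell_i\le0$ persist along the ray $(y+tv,\,c+ts)$, $t\ge0$. The quantity $c+ts-\|y+tv\|^2$ is non-negative at $t=0$ and tends to $-\infty$. It vanishes for some $t\ge0$, and $y+tv$ is the required point. □

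*Proof of Theorem 2* Fix $a_i\in A_i$ for $i=1,2$. To each pair $(i,z)$ with $z\in B_i$, assign the closed ball of radius $\|z-a_i\|$ about $F_i(a_i)$. The product of these balls is compact. Each instance of (1) or (2), and each prescribed value on $A_1$ or $A_2$, defines a closed subset of the product.

Finitely many of these requirements involve finitely many pairs $(i,z)$. To satisfy them, start with $a_1,a_2$ and those pairs whose values are prescribed. Add the other pairs one at a time by Lemma 1, giving the sign $+1$ to the cluster of the new point. By (1), the values obtained lie in the assigned balls. So the closed sets have the finite intersection property, and any common point is an extension. □

### A.2 Proof of Theorem 3

*Step 1: at infinity, $F$ is a single isometry.* The closed convex cones

$$K_i=\{u:\langle u,\mu_i\rangle\ge\langle u,\mu_l\rangle\text{ for all }l\}$$

cover $\mathbb R^p$. By (4), $\mu_i+tu\in V_i$ for $u\in K_i$ and $t\ge0$. Moreover, with $i=i'$ allowed,

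$$u\in K_i\cap K_{i'}\quad\Longrightarrow\quad-u\in K_j\text{ for some }j\notin\{i,i'\}.\tag{10}$$

Indeed, if $\langle u,\cdot\rangle$ is not constant on $M$, take a center that minimizes it. If it is constant, take any third center, which exists because $k\ge3$.

Let $u$ be a unit vector with $u\in K_i$, $-u\in K_j$ and $i\ne j$. Put $\alpha(t)=F_i(\mu_i+tu)$, $\beta(s)=F_j(\mu_j-su)$ and $c=\max_l\|F_l(\mu_l)\|$. By (1), (2) and $\langle u,\mu_i-\mu_j\rangle\ge0$,

$$\|\alpha(t)\|\le t+c,\qquad\|\beta(s)\|\le s+c,\qquad\|\alpha(t)-\beta(s)\|\ge t+s.\tag{11}$$

Thus $-\langle\alpha(t),\beta(s)\rangle\ge ts-c(t+s)-c^2$, and so

$$\Big\|\frac{\alpha(t)}t+\frac{\beta(s)}s\Big\|^2\le4c\Big(\frac1t+\frac1s\Big)+c^2\Big(\frac1t+\frac1s\Big)^2 .$$

Since $s$ and $t$ are independent, the Cauchy criterion shows that $\alpha(t)/t$ and $\beta(s)/s$ converge to opposite vectors. By (11), these are unit vectors.

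It follows from (10) and rescaling that, for every $u\in\mathbb R^p$, the limit

$$L(u)=\lim_{t\to\infty}F_i(\mu_i+tu)/t$$

exists and is the same for all $i$ with $u\in K_i$. The map $L$ is odd and preserves norms. By (1) it is 1-Lipschitz on each $K_i$. Every segment splits into finitely many subsegments, each within one cone, so $L$ is 1-Lipschitz on $\mathbb R^p$.

Hence $\langle Lu,Lv\rangle\ge\langle u,v\rangle$, and replacing $v$ by $-v$ gives equality. So $L$ is a linear isometric embedding, and $q\ge p$. After composing $F$ with an orthogonal map, we may assume that $L$ is the inclusion $\mathbb R^p\subseteq\mathbb R^q$.

*Step 2: displacements differ only along faces.* Let $h_i(x)$ be the projection of $F_i(x)-x$ onto $\mathbb R^p$. Take $x\in V_i$, $y\in V_j$ with $i\ne j$, and $u\in K_i$. With $\alpha(t)=F_i(\mu_i+tu)$, conditions (1) and (2) give

$$\|\alpha(t)-F_i(x)\|^2-\|\alpha(t)-F_j(y)\|^2\le\|\mu_i+tu-x\|^2-\|\mu_i+tu-y\|^2 .$$

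Expanding, dividing by $2t$ and letting $t\to\infty$, we obtain

$$\langle u,h_i(x)-h_j(y)\rangle\ge0\qquad(u\in K_i).\tag{12}$$

By symmetry, equality holds for $u\in K_i\cap K_j$. Let $G$ be a face of $\Pi$ containing $\mu_i$ and $\mu_j$. Its normal cone lies in $K_i\cap K_j$ and spans the space orthogonal to $G$. Therefore

$$h_i(x)-h_j(y)\ \text{ is parallel to }G.\tag{13}$$

Every face of positive dimension through $\mu_i$ contains another center. So, for $x,x'\in V_i$, the vector $h_i(x)-h_i(x')$ is parallel to every such face. If $\mu_i$ is not a vertex, we apply this to its smallest face. If it is a vertex, we apply it to two non-parallel edges, which exist because $\dim\Pi\ge2$. In both cases

$$h_i(x)-h_i(x')\in E_i.\tag{14}$$

*Step 3: the three statements.* For a vertex, (14) says that $F_i(x)-F_i(x')$ projects onto $x-x'$. By (1) it equals $x-x'$. So $F_i$ is a translation, which proves (a).

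Let $q=p$. By (14), $b_i=h_i(x)-\pi_ih_i(x)$ does not depend on $x$. Condition (1) and the Pythagorean theorem give $\|\pi_iF_i(x)-\pi_iF_i(x')\|\le\|\pi_ix-\pi_ix'\|$. Thus $\pi_iF_i=g_i\circ\pi_i$ with $g_i$ 1-Lipschitz, which proves (b).

In (c), we have $F_i(x)=x+b_i$, and every pair of centers spans an edge. By (13), $b_i-b_j=\lambda_{ij}(\mu_i-\mu_j)$. Summing around a triangle shows that its three coefficients agree, so all $\lambda_{ij}$ equal one number $\lambda$. Taking $u\in K_i\setminus K_j$ in (12) gives $\lambda\ge0$. □

### A.3 Proof of Theorem 4

Each center lies in the relative interior of its smallest face. So there is $\rho>0$ with $\mu_i+\rho e\in\Pi$ for all $i$ and all $e\in E_i$ with $\|e\|\le1$. Put $R=\frac12\max_l\|\mu_l\|^2$ and $d=\min_{i\ne j}\|\mu_i-\mu_j\|$.

By (4), $\langle y,v-\mu_j\rangle\le R$ for $y\in V_j$ and $v\in\Pi$. Taking $v=\mu_i+\rho e$ and maximizing over $e$ yields

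$$\rho\|\pi_iy\|\le R+\langle y,\mu_j-\mu_i\rangle .$$

The case $j=i$ gives $\rho\|\pi_ix\|\le R$ on $V_i$, so $\pi_i(V_i)$ is bounded.

Let $x\in V_i$ and $y\in V_j$ with $i\ne j$. Put $\sigma=\langle x-y,\mu_i-\mu_j\rangle$, which is non-negative by (4). Since $\langle y,\mu_j-\mu_i\rangle=\sigma+\langle x,\mu_j-\mu_i\rangle\le\sigma+R$, we get $\rho\|\pi_i(x-y)\|\le\sigma+3R$. The same bound holds for $\pi_j$. For $\lambda d\ge2H$, expansion now gives

$$\|F_i(x)-F_j(y)\|^2-\|x-y\|^2\ge2\lambda\sigma-\frac{4H(\sigma+3R)}\rho+(\lambda d-2H)^2 .$$

The right side is non-negative once $\lambda\ge2H/\rho$ and $\lambda d\ge2H+\sqrt{12HR/\rho}$. This proves (2), and (1) holds by assumption. □

### A.4 Standard facts about large samples

Almost surely the empirical distributions of $X_n$ converge to $P$ weakly and with their second moments, that is, in the quadratic Wasserstein distance. Also almost surely, no two sample points are equidistant from a point with rational coordinates. We fix a sample sequence with both properties.

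Empirical integrals of continuous functions of at most quadratic growth then converge, also over sets with $P$-null boundary. Any $o(n)$ points of $X_n$ contribute $o(n)$ to $\sum_x(1+\|x\|^2)$.

We also use that each cell of an optimal set has positive probability, that its center is its conditional mean, and that fewer than $k$ centers cannot attain the optimum (Graf & Luschgy, 2000, Section 4). The following lemma is a version of the theorem of Pollard (1981).

**Lemma 2** *Suppose that, along a subsequence, the $k$-partitions $\Delta_n$ of $X_n$ have cost within $o(n)$ of the optimum. Then, along a further subsequence, their centers converge to an optimal set $M$, and $\Delta_n$ differs in $o(n)$ points from the partition of $X_n$ by the cells of $M$.*

*Proof* Let $J_n$ be the empirical version of $J$, and let $M_n$ be the centers of $\Delta_n$. Wasserstein convergence gives $\sqrt{J_n}-\sqrt J\to0$ uniformly over center sets. Since

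$$nJ_n(M_n)\le Q(\Delta_n)\le n\min J_n+o(n),$$

we have $J(M_n)\to\min J$. Pass to a subsequence in which each center converges or tends to infinity. By Fatou's lemma, the finite limits attain $\min J$. So there are $k$ distinct finite limits, and they form an optimal set $M$.

The displayed inequalities also give $Q(\Delta_n)-nJ_n(M_n)=o(n)$. This difference is a sum of non-negative terms, one for each point. On a compact subset of the union of the open cells of $M$, each wrongly assigned point contributes at least a fixed positive amount for large $n$. Such subsets can be chosen with interior of probability arbitrarily close to one. □

### A.5 Proof of Theorem 6

**Lemma 3** *Let $U,U'$ be random vectors in $\mathbb R^p$, $p\ge2$, with densities and different finite means. There is a norm-preserving 1-Lipschitz map $\Phi:\mathbb R^p\to\mathbb R^p$ with $\|\mathbb E\Phi(U)\|\ne\|\mathbb E\Phi(U')\|$.*

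*Proof* Define a measure on the unit sphere by $\nu(S)=\mathbb E[\|U\|\,\mathbf 1\{U/\|U\|\in S\}]$, and define $\nu'$ likewise. Both are atomless, since $p\ge2$. For a real Lipschitz function $f$ on the sphere, $r\ge0$ and $\|u\|=1$, put

$$\Phi(ru)=r\,\big(\cos(tf(u)),\ \sin(tf(u)),\ 0,\dots,0\big).$$

For small $t$, the number $|tf(u)-tf(v)|$ is at most the angle between $u$ and $v$. So $\Phi$ preserves norms and is 1-Lipschitz. Moreover,

$$\|\mathbb E\Phi(U)\|^2=\iint\cos\big(t(f(u)-f(v))\big)\,d\nu(u)\,d\nu(v).$$

Suppose that this always equals the corresponding integral for $\nu'$. The constant terms in $t$ show that $\nu$ and $\nu'$ have the same total mass $w>0$. The quadratic terms show that $\iint(f(u)-f(v))^2$ is the same for both measures. By density in $L^2(\nu+\nu')$, this extends to indicators. Hence, for every Borel set $S$,

$$\nu(S)\,(w-\nu(S))=\nu'(S)\,(w-\nu'(S)).$$

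So $\nu(S)=\nu'(S)$ whenever $\nu(S)+\nu'(S)<w$. As there are no atoms, every Borel set is a finite disjoint union of such sets, and $\nu=\nu'$. But then $\mathbb EU=\int u\,d\nu=\int u\,d\nu'=\mathbb EU'$, a contradiction. □

*Proof of Theorem 6* Suppose that the conclusion fails. Then there is a subsequence of optimal partitions $\Gamma_n$ for which it fails with values $\eta_n\to0$. By Lemma 2, we may assume that $\Gamma_n$ agrees, up to $o(n)$ points, with the cells of an optimal set $M$.

Let the support of $P$ be the closure of the connected open set $O$. Remove from $O$ the midpoints of all pairs of centers. Since $p\ge2$, the remainder is connected, and it meets the interior of every cell. It therefore contains a point $z_0$ lying in two cells, say $V_1$ and $V_2$. Every neighborhood of $z_0$ meets each of these cells in a set of positive probability.

Let $X$ have distribution $P$. Apply Lemma 3 to $X-z_0$ conditioned on $X\in V_1$ and to $z_0-X$ conditioned on $X\in V_2$. Their means differ because $z_0\ne(\mu_1+\mu_2)/2$. With the resulting $\Phi$, define $F_1,F_2$ by (6), and put $\mu_i'=\mathbb E[F_i(X)\mid X\in V_i]$. These two vectors are 1-Lipschitz functions of the point $z$ in (6). For $z=z_0$ their norms differ, and by symmetry we may assume $\|\mu_1'\|-\|\mu_2'\|=7\gamma>0$.

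Now fix a point $z$ with rational coordinates within $\gamma$ of $z_0$. For this $z$ we have $\|\mu_1'\|-\|\mu_2'\|\ge5\gamma$. Apply $F_1,F_2$ to the first two clusters of $\Gamma_n$, and translate the other clusters far enough away for (2) to hold. This gives a $\Gamma_n$-transformation $F$. It is injective, because $\|F_i(x)\|=\|x-z\|$ for $i=1,2$, and these numbers are distinct. The first two transformed centers converge to $\mu_1'$ and $\mu_2'$, so in particular they stay bounded.

If $\|x-z_0\|<\gamma$, then $\|F_1(x)\|\le2\gamma$, and hence

$$\|F_1(x)-\mu_1'\|-\|F_1(x)-\mu_2'\|\ge\gamma .$$

The first cluster contains a number of such points proportional to $n$. Move all but one of them to the second cluster. By (3), there is $c>0$ such that, for large $n$,

$$\min_\Delta Q_F(\Delta)\le Q_F(\Gamma_n)-cn.\tag{15}$$

By the choice of the subsequence, some optimal partition $\Delta_n=\{D_i\}$ of the transformed data differs from $\Gamma_n=\{C_i\}$ in $o(n)$ points. The sets $S_i=C_i\cap D_i$ have sizes proportional to $n$. Using the center of $F_i(S_i)$ in (3), then convexity and (1), we get

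$$Q_F(C_i)\le Q_F(S_i)+\sum_{x\in C_i\setminus S_i}\frac1{|S_i|}\sum_{y\in S_i}\|x-y\|^2\le Q_F(D_i)+o(n).$$

Summing over $i$ contradicts (15). □

### A.6 Proof of Theorem 7

Take any subsequence of optimal partitions $\Gamma_n=\{C_{n,i}\}$, permitted transformations $F_n$, and optimal partitions $\Delta_n$ of the transformed data. It suffices to prove the conclusion along a further subsequence. By Lemma 2, we may assume that the centers of $\Gamma_n$ converge to $M$ and that $\Gamma_n$ agrees with the cells of $M$ up to $o(n)$ points.

Translate the images so that the first transformed center is $0$. By Theorem 1, extend each $F_{n,i}$ to a 1-Lipschitz map on $\mathbb R^p$. Then $\|F_{n,i}(0)\|$ is at most $B$ plus the mean of $\|x\|$ over $C_{n,i}$, and so it is bounded. By the Arzelà–Ascoli theorem, we may assume that $F_{n,i}\to F_i$ locally uniformly.

A fixed sample point in the interior of $V_i$ belongs to $C_{n,i}$ for all large $n$. Such points are dense in $V_i$, since $P$ has full support. Hence (1) and (2) pass to the limit, and the restrictions $F_i|_{V_i}$ form a space transformation. By Theorem 3(a), $F_i$ agrees on $V_i$ with an isometric embedding $T_i:\mathbb R^p\to\mathbb R^q$. It follows that

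$$r_n^2:=\sum_i\sum_{x\in C_{n,i}}\|F_{n,i}(x)-T_i(x)\|^2=o(n).$$

Indeed, the terms tend to zero uniformly on bounded parts of $V_i$, every term is $O(1+\|x\|^2)$, and only $o(n)$ points of $C_{n,i}$ lie outside $V_i$.

As in Kłopotek and Kłopotek (2021), consider the common refinement $\Lambda_n$ of $\Gamma_n$ and $\Delta_n$. Expand $Q(\Delta_n)-Q_{F_n}(\Delta_n)$ over pairs, using (3). Pairs from different clusters of $\Gamma_n$ contribute non-positive terms. The other terms are non-negative, and their weights are at least as large in $\Lambda_n$. Therefore

$$Q(\Delta_n)-Q_{F_n}(\Delta_n)\le Q(\Lambda_n)-Q_{F_n}(\Lambda_n).$$

The square root of the cost of a fixed partition is the norm of an orthogonal projection of the vector of all data coordinates. The maps $T_i$ preserve the cost of $\Lambda_n$, so $\sqrt{Q(\Lambda_n)}-\sqrt{Q_{F_n}(\Lambda_n)}\le r_n$. Since $Q_{F_n}(\Lambda_n)\le Q(\Lambda_n)\le Q(\Gamma_n)=O(n)$, the right side of the last display is $o(n)$. Thus

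$$Q(\Delta_n)\le Q_{F_n}(\Delta_n)+o(n)\le Q_{F_n}(\Gamma_n)+o(n)\le Q(\Gamma_n)+o(n).$$

By Lemma 2 and the uniqueness of $M$, along a further subsequence $\Delta_n$ also agrees with the cells of $M$ up to $o(n)$ points. □
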